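\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Control problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\Cb}{\mathcal{B}_{a,b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uref}{u_{\mathrm{ref}}}
\newcommand{\dn}{\partial_n}
\newcommand{\ds}{\,d\sigma}

\title{A short derivation of the topological derivative for Dirichlet control
with piecewise constant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
In this paper we give a short proof of Sturm's formula for the topological
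derivative of a tracking problem for the Poisson equation with piecewise
constant Dirichlet controls. The domain is smooth and bounded, the dimension is
two or three, and the control values are box constrained and carry a positive
quadratic cost. One algebraic identity and the trace inequality expand the
optimal value, with remainder $O(|\omega|^{3/2})$, when a measurable boundary set
$\omega$ passes from one material to another. We need neither a derivative of
the state nor the minimisers of the perturbed problems. For a target in $L^q$,
with $q$ larger than the dimension, the formula follows at every point off the
interfaces. For a target in $L^2$ it follows at almost every such point, and we
determine exactly where the derivative exists. An example shows that exceptional
points do occur, and that a sign in the original expression for the optimal
control values has to be reversed.
\end{abstract}

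\section{Introduction}
In this paper we revisit the main result of Sturm \cite[Theorem~3.8]{St}.
Throughout, $\Omega\subset\R^d$, $d\in\{2,3\}$, is a smooth bounded domain, and
the data are $f,\uref\in L^2(\Omega)$, $\lambda>0$, and $a,b\in\R^M$, $M\ge2$,
with $a\le b$ componentwise. A division $S=(S_1,\ldots,S_M)$ of $\partial\Omega$
into $M$ materials is assigned the value
\begin{equation}
  \Cj(S)=\min_{a\le\alpha\le b}\ \int_\Omega(u-\uref)^2\,dx+\lambda|\alpha|^2,
\end{equation}
where the state $u$ is determined by
\begin{equation}
  -\Delta u=f\quad\text{in }\Omega,\qquad
  u=\alpha_k\quad\text{on }S_k,\quad k=1,\ldots,M.
\end{equation}
The result says that moving a small neighbourhood of $x_0\in S_i$ to $S_j$
changes $\Cj$, per unit of surface measure, by
\begin{equation}\label{eq:intro}
  -(\alpha_i^*-\alpha_j^*)\,\nabla p(x_0)\cdot n(x_0).
\end{equation}
Here $\alpha^*$ is the minimiser for $S$, $p$ is the adjoint state and $n$ is the
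outer unit normal.

Two difficulties shape the proof in \cite{St}, which is the only earlier proof
we know of.
\begin{itemize}
\item The difference quotients of the Dirichlet data concentrate at $x_0$. This
is handled with the topological state derivative of \cite{BMS}. One solves
Dirichlet problems with $L^1$ and Dirac data in $L^r(\Omega)$, $r<d/(d-1)$, and
passes to the limit by weak compactness.
\item The minimiser moves with the design. This is handled by using the
convergence of the perturbed minimisers and comparing upper and lower limits
along subsequences.
\end{itemize}
Our proof omits both steps. We expand the cost exactly around the unperturbed
optimum, see \eqref{eq:identity}. Keeping $\alpha=\alpha^*$ in this identity
bounds the perturbed value from above, and completing a square bounds it from
below. The trace inequality shows that the two bounds agree to first order. The
only elliptic estimate that enters is $H^2$ regularity.

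We work under the hypotheses of \cite{St}, but the statement printed there needs
two corrections. First, $\uref\in L^2(\Omega)$ only gives $p\in H^2(\Omega)$, so
\eqref{eq:intro} need not have a meaning at a given point. We prove the formula
at every $x_0\in S_i$ where the averages of $\nabla p\cdot n$ converge. This
covers almost all of $S_i$, and all of $S_i$ if $\uref\in L^q(\Omega)$ for some
$q>d$. (The latter condition is used tacitly in \cite{St}, where $\uref$ is
paired with a weak limit in $L^r(\Omega)$.) Second, the projection formula for
$\alpha^*$ in \cite{St} lacks a minus sign. Section~\ref{sec:example} shows that
neither correction can be avoided.

As for the method, the closest work is that of Wachsmuth \cite{Wa} on the optimal
support of a distributed control. The plan of expanding a quadratic cost
exactly, bounding the remainder for arbitrary measurable sets, and then applying
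Lebesgue's differentiation theorem is found in
\cite[Theorems~3.6 and~4.2]{Wa}. See \cite{AW} for a parabolic counterpart and
\cite{HLS} for set derivatives in binary control. The controls in \cite{Wa} are
functions that are optimised pointwise, and the remainder is estimated through a
stability theorem for optimal controls and adjoints under changes of the set
\cite[Theorem~3.3]{Wa}. Our argument has no such step. Instead it absorbs a linear
perturbation into a quadratic growth term, a familiar device in the perturbation
theory of optimisation problems \cite{BS}. Perturbations that change the type of
the boundary condition lead to different asymptotics, for which we refer to
\cite{BDV,BBDE}.

\section{Very weak solutions in $L^2$}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, $|\omega|$ for the surface measure of
$\omega\subset\partial\Omega$, and $\dn z=\nabla z\cdot n$. For
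$v\in L^2(\Omega)$ let $z_v\in H^1_0(\Omega)$ be the weak solution of
$-\Delta z_v=v$. We use two textbook facts: the estimate
$\|z_v\|_{H^2(\Omega)}\le C\|v\|$ \cite[Section~6.3.2]{Ev}, and the continuity of
the trace $H^1(\Omega)\to L^4(\partial\Omega)$ for $d\le3$
\cite[Theorem~5.36]{AF}. They give
$\|\dn z_v\|_{L^4(\partial\Omega)}\le C_\Omega\|v\|$, with $C_\Omega$ depending
only on $\Omega$. By H\"older's inequality,
\begin{equation}\label{eq:trace}
  \Big|\int_\omega\dn z_v\ds\Big|\le C_\Omega|\omega|^{3/4}\|v\|
  \qquad\text{for all measurable }\omega\subset\partial\Omega .
\end{equation}

The state is defined by transposition \cite{LM}, as in \cite{St}.

\begin{definition}[very weak solution]
For $g\in L^2(\partial\Omega)$, the very weak solution of $-\Delta u=f$ in
$\Omega$, $u=g$ on $\partial\Omega$, is the function $u_g\in L^2(\Omega)$ with
\begin{equation}\label{eq:vw}
  (u_g,v)=(f,z_v)-\int_{\partial\Omega}g\,\dn z_v\ds
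  \qquad\text{for all }v\in L^2(\Omega).
\end{equation}
\end{definition}

The right hand side is at most $C(\|f\|+\|g\|_{L^2(\partial\Omega)})\|v\|$ in
modulus. Hence $u_g$ exists and is unique by the Riesz theorem, and
$g\mapsto u_g$ is affine and continuous.

\section{The multimaterial control problem and its topological derivative}
A \emph{design} is a tuple $S=(S_1,\ldots,S_M)$ of pairwise disjoint, relatively
open subsets of $\partial\Omega$ with dense union. Thus a point of
$\partial\Omega$ lies on none of the interfaces $\partial S_k$ exactly when it
belongs to some $S_i$. We put $\Cb=\{\alpha\in\R^M: a\le\alpha\le b\}$.

\begin{problem}
Let $u_{S,\alpha}$ be the solution of \eqref{eq:vw} for
$g=\sum_k\alpha_k\chi_{S_k}$. The cost and the value function are
\begin{equation}
  J(S,\alpha)=\|u_{S,\alpha}-\uref\|^2+\lambda|\alpha|^2,\qquad
  \Cj(S)=\inf_{\alpha\in\Cb}J(S,\alpha).
\end{equation}
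The same definitions apply to any tuple of disjoint measurable sets.
\end{problem}

From now on we fix a design $S$ and indices $i\ne j$. The strictly convex
quadratic function $J(S,\cdot)$ has a unique minimiser $\alpha^*$ on the compact
box $\Cb$. We set $u^*=u_{S,\alpha^*}$ and define the adjoint state
$p\in H^1_0(\Omega)$, with the sign convention of \cite{St}, by
\begin{equation}\label{eq:adjoint}
  \int_\Omega\nabla p\cdot\nabla\varphi\,dx=-2(u^*-\uref,\varphi)
  \qquad\text{for all }\varphi\in H^1_0(\Omega).
\end{equation}
In other words, $p=z_v$ for $v=-2(u^*-\uref)$.

\paragraph{Perturbations and point values}
For measurable $\omega\subset S_i$, let $S^{ij}_\omega$ be obtained from $S$ by
replacing $S_i$ with $S_i\setminus\omega$ and $S_j$ with $S_j\cup\omega$. The
inclusions used in \cite{St} are $\omega_\eps=\exp_{x_0}(\eps B)$, where
$\exp$ is the exponential map of $\partial\Omega$ and $B$ is the unit ball of
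$\R^{d-1}$, this space being identified with the tangent space at $x_0$. If
$x_0\in S_i$, then $\omega_\eps\subset S_i$ for small $\eps$.

\begin{definition}\label{def:td}
For $x_0\in S_i$, the topological derivative of $\Cj$ and the point value of
$\dn p$ are
\begin{equation}
  D^{ij}\Cj(S)(x_0)=\lim_{\eps\searrow0}
     \frac{\Cj(S^{ij}_{\omega_\eps})-\Cj(S)}{|\omega_\eps|},\qquad
  \dn p(x_0)=\lim_{\eps\searrow0}
     \frac1{|\omega_\eps|}\int_{\omega_\eps}\dn p\ds .
\end{equation}
Each is said to exist if the corresponding limit exists in $\R$.
\end{definition}

Wherever $\nabla p$ is continuous, the point value is the classical
$\nabla p(x_0)\cdot n(x_0)$.

\paragraph{Main result}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be smooth and bounded, let
$f,\uref\in L^2(\Omega)$, $\lambda>0$ and $a\le b$. Let $S$ be a design and
$i\ne j$.
\begin{itemize}
\item[(a)] With $P_{[a_k,b_k]}$ denoting the projection of $\R$ onto $[a_k,b_k]$,
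\begin{equation}\label{eq:proj}
  \alpha_k^*=P_{[a_k,b_k]}\Big(-\frac1{2\lambda}\int_{S_k}\dn p\ds\Big),
  \qquad k=1,\ldots,M.
\end{equation}
\item[(b)] Let $K=C_\Omega^2\max\{(\alpha_i^*-\alpha_j^*)^2,\,2\Cj(S)/\lambda\}$.
For every measurable $\omega\subset S_i$,
\begin{equation}\label{eq:expansion}
  \Big|\Cj(S^{ij}_\omega)-\Cj(S)+(\alpha_i^*-\alpha_j^*)\int_\omega\dn p\ds\Big|
  \le K|\omega|^{3/2}.
\end{equation}
\item[(c)] At every $x_0\in S_i$ where the point value $\dn p(x_0)$ exists,
\begin{equation}\label{eq:td}
  D^{ij}\Cj(S)(x_0)=-(\alpha_i^*-\alpha_j^*)\,\dn p(x_0).
\end{equation}
At any other point of $S_i$ the topological derivative is zero if
$\alpha_i^*=\alpha_j^*$, and does not exist if $\alpha_i^*\ne\alpha_j^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\omega\subset S_i$ be measurable and $\alpha=\alpha^*+\delta\in\Cb$. Put
\[
  w=u_{S^{ij}_\omega,\alpha}-u^*,\qquad
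  m=\int_\omega\dn p\ds,\qquad
  \gamma_k=2\lambda\alpha_k^*+\int_{S_k}\dn p\ds .
\]
The Dirichlet data of the two states differ by
$\sum_k\delta_k\chi_{S_k}-(\alpha_i-\alpha_j)\chi_\omega$. So \eqref{eq:vw} gives
\begin{equation}\label{eq:w}
  (w,v)=(\alpha_i-\alpha_j)\int_\omega\dn z_v\ds
        -\sum_k\delta_k\int_{S_k}\dn z_v\ds
  \qquad\text{for all }v\in L^2(\Omega).
\end{equation}
Expanding the squares in $J$, we have
\[
  J(S^{ij}_\omega,\alpha)-J(S,\alpha^*)
  =2(w,u^*-\uref)+\|w\|^2+2\lambda\alpha^*\cdot\delta+\lambda|\delta|^2 .
\]
By \eqref{eq:w} with $v=2(u^*-\uref)$, for which $z_v=-p$, the first term on the
right equals $\sum_k\delta_k\int_{S_k}\dn p\ds-(\alpha_i-\alpha_j)m$. Therefore
\begin{equation}\label{eq:identity}
  J(S^{ij}_\omega,\alpha)-J(S,\alpha^*)+(\alpha_i^*-\alpha_j^*)m
  =\gamma\cdot\delta+\|w\|^2+\lambda|\delta|^2-(\delta_i-\delta_j)m .
\end{equation}

ad (a): Take $\omega=\emptyset$ and replace $\delta$ by $t\delta$, $0<t\le1$. The
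left hand side of \eqref{eq:identity} is nonnegative. The right hand side is
$t\,\gamma\cdot\delta+O(t^2)$, since $m=0$ and $w$ is linear in $t$. Hence
\begin{equation}\label{eq:vi}
  \gamma\cdot\delta\ge0\qquad\text{whenever }\alpha^*+\delta\in\Cb .
\end{equation}
This says that $\alpha^*$ is the Euclidean projection of
$\alpha^*-\gamma/(2\lambda)$ onto $\Cb$, which is \eqref{eq:proj}.

ad (b): The quantity to be estimated,
$R=\Cj(S^{ij}_\omega)-\Cj(S)+(\alpha_i^*-\alpha_j^*)m$, is the infimum of
\eqref{eq:identity} over $\alpha\in\Cb$. For an upper bound take $\delta=0$. Then
\eqref{eq:w} with $v=w$ and \eqref{eq:trace} give
$\|w\|\le|\alpha_i^*-\alpha_j^*|\,C_\Omega|\omega|^{3/4}$, so that
\[
  R\le\|w\|^2\le(\alpha_i^*-\alpha_j^*)^2\,C_\Omega^2|\omega|^{3/2}.
\]
For a lower bound let $\alpha\in\Cb$ be arbitrary. By \eqref{eq:vi}, the right
hand side of \eqref{eq:identity} is at least
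$(\lambda\delta_i^2-m\delta_i)+(\lambda\delta_j^2+m\delta_j)$, and each bracket
is at least $-m^2/(4\lambda)$. Using \eqref{eq:trace} for $z_v=p$, and
$\|u^*-\uref\|^2\le\Cj(S)$, we obtain
\[
  R\ge-\frac{m^2}{2\lambda}\ge-\frac{2\Cj(S)}{\lambda}\,C_\Omega^2|\omega|^{3/2}.
\]

ad (c): Divide \eqref{eq:expansion} for $\omega=\omega_\eps$ by $|\omega_\eps|$.
The difference quotient of $\Cj$ differs from $-(\alpha_i^*-\alpha_j^*)$ times
the average of $\dn p$ over $\omega_\eps$ by at most $K|\omega_\eps|^{1/2}$,
which tends to zero. All assertions of (c) follow.
\end{proof}

It remains to say where $\dn p$ has point values. This is a standard regularity
question about the unperturbed adjoint.

\begin{lemma}\label{lem:points}
In the setting of Theorem~\ref{thm:main} the following hold.
\begin{itemize}
\item[(a)] The point value $\dn p(x_0)$ exists and agrees with the trace $\dn p$
for almost every $x_0\in S_i$. Thus \eqref{eq:td} holds almost everywhere in
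$S_i$.
\item[(b)] If $\uref\in L^q(\Omega)$ for some $q>d$, then
$p\in C^1(\overline\Omega)$. Thus \eqref{eq:td} holds at every $x_0\in S_i$, with
$\dn p(x_0)=\nabla p(x_0)\cdot n(x_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
ad (a): In a chart, $\omega_\eps$ lies in a ball of radius $C\eps$ about $x_0$
and has measure at least $c\eps^{d-1}$, $c>0$. Hence the averages converge to the
value of $\dn p\in L^4(\partial\Omega)$ at each of its Lebesgue points.

ad (b): We first check that $u^*$ is bounded. Approximate its Dirichlet datum $g$
in $L^2(\partial\Omega)$ by smooth functions $g_\ell$ with
$|g_\ell|\le\|g\|_{L^\infty}$. By Green's formula, $u_{g_\ell}$ is the sum of
$z_f$ and the classical harmonic extension of $g_\ell$. The maximum principle
gives $|u_{g_\ell}-z_f|\le\|g\|_{L^\infty}$, and this bound passes to the $L^2$
limit $u^*$. As $z_f\in H^2(\Omega)\subset L^\infty(\Omega)$, the state $u^*$ is
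bounded.

Consequently $\Delta p\in L^q(\Omega)$, where we may assume $q<\infty$. On a
smooth bounded domain, the solution of the Poisson equation with right hand side
in $L^q$ and zero boundary values belongs to $W^{2,q}(\Omega)$
\cite[Theorem~9.15]{GT}. For $q>d$ this space embeds in $C^1(\overline\Omega)$.
\end{proof}

\begin{remark}
The level-set computations in \cite{St} keep $\alpha$ fixed and take $\lambda=0$.
This is covered by the choice $a=b=\alpha$. Then $\lambda|\alpha|^2$ is a
constant, and neither $p$ nor the differences of $\Cj$ depend on $\lambda$.
\end{remark}

\section{An example}\label{sec:example}
We now justify the two corrections mentioned in the introduction. Nothing in this
section is needed for the proofs above.

\subsection{Setting and choice of the target}
Let all $S_k$ be nonempty, let $x_0\in S_i$, and let $\bar\alpha\in\Cb$ satisfy
$\bar\alpha_i\ne\bar\alpha_j$. We prescribe the adjoint and compute the target
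from it. Put $r=|x-x_0|$ and $L=\log(3\operatorname{diam}(\Omega)/r)>1$. Let
$\phi=\log L+\eta$, where $\eta\in C^\infty(\overline\Omega)$ is chosen so that
\begin{equation}\label{eq:moments}
  \int_{S_k}\phi\ds=-2\lambda\bar\alpha_k,\qquad k=1,\ldots,M.
\end{equation}
One bump function for each of the disjoint open sets $S_k$ achieves this. Choose
$\rho\in C^\infty(\overline\Omega)$ with $\rho=0$ and $\dn\rho=1$ on
$\partial\Omega$, and set $\bar p=\rho\phi$. From $|\rho|\le Cr$,
$|\nabla\phi|\le C/(rL)$ and $|\nabla^2\phi|\le C/(r^2L)$ we get
\[
  |\bar p|+|\nabla\bar p|+|\nabla^2\bar p|\le C\Big(|\phi|+\frac1{rL}\Big),
\]
which is square integrable for $d\in\{2,3\}$. Thus
$\bar p\in H^2(\Omega)\cap H^1_0(\Omega)$, and $\dn\bar p=\phi$ on
$\partial\Omega\setminus\{x_0\}$. We define
\[
  \uref=u_{S,\bar\alpha}-\tfrac12\Delta\bar p\in L^2(\Omega).
\]
Then $\bar p$ solves \eqref{eq:adjoint} with $u_{S,\bar\alpha}$ in place of
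$u^*$. The derivation of \eqref{eq:identity} did not use that $\alpha^*$ is a
minimiser, so the identity holds for the pair $(\bar\alpha,\bar p)$. For this
pair $\gamma=0$ by \eqref{eq:moments}, and $\omega=\emptyset$ yields
$J(S,\alpha)\ge J(S,\bar\alpha)$ for all $\alpha\in\Cb$. Hence
$\alpha^*=\bar\alpha$ and $p=\bar p$.

\subsection{Two consequences}
\paragraph{A point without topological derivative}
Since $\phi(x)\to+\infty$ as $x\to x_0$, the averages of $\dn p$ over
$\omega_\eps$ tend to $+\infty$. By Theorem~\ref{thm:main}(c),
$D^{ij}\Cj(S)(x_0)$ does not exist, although $x_0$ lies on no interface.

\paragraph{The sign in the projection formula}
The formula printed in \cite[Lemma~3.7 and Theorem~3.8]{St} is \eqref{eq:proj}
without the minus sign. By \eqref{eq:moments} it would give
$\bar\alpha_k=P_{[a_k,b_k]}(-\bar\alpha_k)$. This is false as soon as
$a_k<\bar\alpha_k<b_k$ and $\bar\alpha_k\ne0$. The singularity plays no role
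here: leaving $\log L$ out of $\phi$ gives the same conclusion with a bounded
target.

\section{Conclusion}
We obtained the topological derivative of \cite{St}, together with the optimality
condition for the control values, from the identity \eqref{eq:identity} and the
trace bound \eqref{eq:trace}. The argument also gives a remainder estimate that
depends on the inclusion only through its measure, and it identifies the points
off the interfaces at which the derivative exists. It relies on the linearity of
the state equation and on the quadratic cost. Whether an equally direct argument
is available for semilinear equations is a natural next question.

\end{document}
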